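# No Algorithm Approximates the Smallest Trace-Preserving Partial Order Reduction within a Polynomial

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial order based reduction (POR) shrinks a state space by discarding action orders that are equivalent to orders it keeps. Xu, Chen, Lu and Huang asked for necessary and sufficient conditions for such pruning, as a route to stronger POR algorithms. It has since been shown that near-optimal reductions cannot be constructed efficiently unless P = NP.

We show that, for finite state spaces with cycles, unlimited time does not help. We consider reductions that keep every plan from the initial state up to exchanges of commuting actions. For every algorithm that computes such reductions, there are SAS+ tasks of unbounded size $N$ on which $N^{O(1)}$ states suffice but the algorithm keeps $N^{\Omega(\log N)}$ states. The constants depend on the algorithm, and no complexity assumption is used. Hence no such algorithm is the strongest.

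We also give one family of tasks that defeats all these algorithms, with the lower bound $N^{\Omega(\log N/\log\log N)}$. Finally, we show that it is undecidable whether a given subgraph is such a reduction, even for tasks with two state variables that do not interact.

## 1. Introduction

The cost of state space search is governed by the number of states it visits. Many of these states arise only because commuting actions can be executed in different orders. POR methods, such as stubborn sets [Valmari 1991] and sleep sets [Godefroid 1996], keep a representative of each solution and prune other orders.

Xu et al. [2011] developed a stubborn set theory for planning and used it to design a stronger POR algorithm. They asked which conditions are necessary or sufficient for pruning, and they supplied sufficient ones. Their program leads to three questions.

1) Is there an effective condition that accepts exactly the reductions justified by commutativity?

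2) Is there a strongest POR algorithm?

3) If not, can some algorithm come polynomially close to the smallest reduced state space?

The closest earlier result is due to Herbreteau et al. [2025], who rule out efficient near-optimal algorithms unless P = NP. Their hard instances are acyclic, so exhaustive search finds an optimal reduction for them.

Our main contribution is a negative answer to all three questions for reductions that keep every plan from the initial state up to exchanges of commuting actions. The answer to the last two (Theorem 2 and Corollary 1) is unconditional and places no limit on running time. The hard tasks are finite SAS+ tasks with cycles, on which the equivalence of plans is ordinary Mazurkiewicz trace equivalence. The results do not concern methods that keep only one optimal plan or that permute plans arbitrarily.

Section 2 gives the definitions, and Section 3 answers the first question. Section 4 builds the main gadget. Section 5 uses it to answer the other two questions. Section 6 discusses related work, and Section 7 concludes.

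## 2. Background

A **SAS+ task** $\Pi$ has finite-domain state variables, an initial state, a goal, and actions. The goal and the precondition and effect of each action are partial assignments. A **plan** is a valid path from the initial state to a goal state. An action **mentions** the variables in its precondition and effect. The **projection** $p|_x$ of a sequence $p$ is its subsequence of actions that mention $x$.

**Definition 1.** An **exchange** replaces a segment $(b_1,\dots,b_k,b)$ of a path by $(b,b_1,\dots,b_k)$, or conversely. Both segments must be valid at that point and lead to the same state. A **reordering** of a path is the result of any number of exchanges.

An exchange is the step permitted by condition A1 of Xu et al. The case $k=1$ is their state-dependent left commutativity.

**Definition 2.** A subgraph of the state space graph is **trace-preserving** if it contains a reordering of every plan. A set of states is a **cover** if it induces a trace-preserving subgraph. We write $\mathrm{opt}(\Pi)$ for the least size of a cover. A **POR algorithm** is any terminating algorithm that outputs a cover of its input task.

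A stubborn set method that prunes nothing at goal states gives a POR algorithm: output the states reachable in its reduced graph. Indeed, the proof of Theorem 1 of Xu et al. uses only exchanges.

All the tasks we construct have the following form.

**Definition 3.** A task is **simple** if it satisfies two conditions.

- **S1)** Every action has a nonempty effect, and each variable of its effect occurs in its precondition with a different value.
- **S2)** Suppose that $b$ requires $x=v$ and does not change $x$. Then every nonempty sequence of actions mentioning $x$ that leads $x$ from $v$ back to $v$ contains an action that mentions a variable changed by $b$.

The next lemma is a form of the projection lemma of trace theory [Diekert and Rozenberg 1995].

**Lemma 1.** *In a simple task, a sequence $p'$ is a reordering of a valid path $p$ if and only if $p|_x=p'|_x$ for every variable $x$. In that case it can be obtained by swapping adjacent actions that share no variable.*

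*Proof.* Consider an exchange of $b$ with $w=(b_1,\dots,b_k)$. Suppose that $b$ changes $x$. The first action of $w$ mentioning $x$ would need the old value of $x$ in one order and the new value in the other. So no action of $w$ mentions $x$. If $b$ mentions $x$ without changing it, then $x$ has the same value before and after $w$, and S2 shows that $w|_x$ is empty. Thus exchanges preserve all projections.

Conversely, suppose the projections agree, and let $b$ be the first action of $p'$. No action before the first occurrence of $b$ in $p$ shares a variable with $b$. Swap $b$ to the front and use induction. ∎

## 3. Exact Conditions for Partial Order Reduction

We first encode a tiling problem in two graphs. We then use the encoding to answer the first question and to prepare for the other two.

### 3.1 Tilings and witnesses

A Wang tile is a unit square with colored sides, and adjacent tiles must agree on their common side. Call a finite tile set $\mathcal T$ **barren** if it tiles no rectangle with an all-white boundary. We use the following known fact.

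**Fact.** *From a Turing machine one can construct in polynomial time a tile set that is barren if and only if the machine does not halt on empty input. In particular, the barren tile sets are not recursively enumerable.*

This combines the textbook reduction from halting to Post's correspondence problem with the construction in Lemma 3.2 of Yang [2014]. Yang's larger tiles are cut into unit squares using fresh colors.

A **layout** is a nonempty sequence of rows. A row is a nonempty horizontal string of matching tiles whose two ends are white. The first row has white tops. Each row is declared *continued* or *closed*, and closed rows have white bottoms.

We number the cells of a layout consecutively, row after row. The **top signature** of a cell consists of its top color and two bits, which say whether it is first and whether it is last in its row. The **bottom signature** is defined in the same way from the bottom color. Number the possible signatures $1,\dots,r$, and let $L=2r$.

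We use seven **signals**, numbered $0,\dots,6$ in the order
$$\mathsf{before},\ \mathsf{enter},\ \mathsf{even},\ \mathsf{odd},\ \mathsf{end},\ \mathsf{leave},\ \mathsf{after}.$$
A **letter** is a set of signals. We encode each cell by a block of $L$ letters.

- Every letter contains $\mathsf{before}$, $\mathsf{after}$, and the parity of its position.
- Letter $2j$ also contains $\mathsf{enter}$ if the row is continued and the bottom signature is $j$.
- Letter $2j$ also contains $\mathsf{leave}$ if the top signature is not $j$.

A layout is encoded by its blocks, followed by the letter $\{\mathsf{end},\mathsf{after}\}$.

These encodings are the words spelled by the walks of a vertex-labelled directed graph $H_1$ of size polynomial in $|\mathcal T|$. Here a **walk** runs from a designated source vertex to the sink, which carries the last letter. Every other vertex records a tile, its two bits, whether its row is first, whether its row is continued, and a position in the block.

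**Definition 4.** Let $u=(u_1,\dots,u_m)$ be a walk of $H_1$ and let $n\ge1$. A **witness** for $(u,n)$ is a position $i$ such that $\mathsf{enter}\in u_i$, and either $i+nL\ge m$ or $\mathsf{leave}\in u_{i+nL}$.

**Lemma 2.** *The set $\mathcal T$ is barren if and only if every pair $(u,n)$ has a witness.*

*Proof.* A pair has no witness exactly when the following holds for every cell $t$ of a continued row: cell $t+n$ exists, and its top signature is the bottom signature of $t$.

A white-bordered rectangle of width $n$ has this property when only its last row is declared closed. Conversely, under this property, shifting a continued row by $n$ gives a later row of the same length that fits below it. Starting from the first row, we eventually reach a closed row. The rows obtained form a white-bordered rectangle. ∎

### 3.2 Undecidability for two variables

**Theorem 1.** *It is undecidable whether an explicitly given subgraph is trace-preserving, even for tasks with two variables in which every action mentions only one of them. The positive instances are not recursively enumerable.*

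*Proof.* Variable $x$ moves from a fresh initial value to a source of $H_1$ and then along $H_1$. Its goal is the sink. Variable $y$ has the transitions
$$\mathit{wait}\to c_1\to\dots\to c_L,\qquad c_L\to c_1,\qquad c_L\to\mathit{done}.$$
It starts at $\mathit{wait}$ and has the goal $\mathit{done}$. By Lemma 1, a plan is determined up to reordering by a walk $u$ and the number $n\ge1$ of visits to $c_L$.

The subgraph keeps the following edges:

- moves of $x$, when $y\in\{\mathit{wait},\mathit{done}\}$, or when $y=c_j$ and $x$ does not carry the parity of $j$;
- the move $\mathit{wait}\to c_1$, when $x$ carries $\mathsf{enter}$;
- the move from $c_j$ along the cycle, when $x$ carries the parity of $j$ or is the sink;
- the move $c_L\to\mathit{done}$, when $x$ carries $\mathsf{leave}$ or is the sink.

In this subgraph, $y$ can leave $\mathit{wait}$ at exactly the positions $i$ of $u$ that carry $\mathsf{enter}$. These positions are even. After that, $y$ can leave its $j$-th cycle value only when $x$ is at position $\min(i+j,m)$. So the plan can be completed exactly when $i$ is a witness. By Lemma 2, the subgraph is trace-preserving exactly when $\mathcal T$ is barren. ∎

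These tasks have small covers in any case, since one can move $x$ first and then $y$. The harder problem is to make the *size of every cover* depend on the tiling problem.

### 3.3 Alignments

Let $H_2$ be a graph of size $O(L)$ whose walks spell, for $n\ge1$, the words
$$v^{(n)}=\{\mathsf{before}\}\ \{\mathsf{enter}\}\ a_1\cdots a_{nL-1}\ \{\mathsf{leave},\mathsf{end}\}\ \{\mathsf{after}\}.$$
Here $a_j$ consists of $\mathsf{end}$ and the parity of $j$.

We expand the $i$-th letter of a walk into a **round** of seven **levels** $7(i-1),\dots,7i-1$. Level $t$ has the signal $t\bmod 7$.

**Definition 5.** An **alignment** of two walks is a sequence of pairs of levels, nondecreasing in both coordinates, that meets every round of each walk. The two levels of each pair must have the same signal, and this signal must belong to the letters of both rounds.

**Lemma 3.** *The set $\mathcal T$ is barren if and only if every walk of $H_1$ has an alignment with every walk of $H_2$.*

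*Proof.* By Lemma 2, it suffices to show that $u$ and $v=v^{(n)}$ have an alignment exactly when $(u,n)$ has a witness.

Given a witness $i$, pair $u_1,\dots,u_i$ with $v_1$ by $\mathsf{before}$, and $u_i$ with $v_2$ by $\mathsf{enter}$. For $1\le j\le nL$, pair $u_{\min(i+j,m)}$ with $v_{2+j}$ by their common signal. Finally, pair $u_{\min(i+nL,m)},\dots,u_m$ with the last letter of $v$ by $\mathsf{after}$.

Conversely, successive pairs of an alignment advance by at most one round in each walk. Only even positions carry $\mathsf{enter}$, so $v_2$ is paired with a single letter $u_i$. If $i+nL\ge m$, then $i$ is a witness. Otherwise, induction and parity show that $v_{2+j}$ is paired only with $u_{i+j}$ for $1\le j<nL$. The first partner of $v_{2+nL}$ is then $u_{i+nL-1}$ or $u_{i+nL}$, and it must carry $\mathsf{leave}$. Since $i+nL-1$ is odd, $i$ is a witness. ∎

## 4. A Planning Task for Alignments

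Fix $\mathcal T$ and an integer $K\ge3$. We build a task called the **frame**. It has two **sides**, which follow walks of $H_1$ and $H_2$. Their steps carry an **index** in $\{1,\dots,K\}$.

Intuitively, most states of the frame reveal the index, while a number of states independent of $K$ hide it. In Section 5, a large subtask will be run in every round. Running it in a hiding state is cheap, because plans with different indices then share states. We arrange that a plan with constant index can hide it in every round exactly when its two walks have an alignment.

There is one difficulty. A state that hides the index also allows a plan to continue with another index, and a cover must represent these plans too. The lanes and guards introduced below make such plans harmless.

### 4.1 Couplers

**Definition 6.** A **coupler** is an array of variables $z_1,\dots,z_K$ with a *major* and a *minor* user. Each user holds a symbol. Initially both users and all entries hold the same symbol. A user can **move** from its symbol $a$ to a symbol $a'\ne a$ with any index $k$. A major move changes every $z_h$ with $h\ne k$ from $a$ to $a'$. A minor move changes $z_k$ from $a$ to $a'$.

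An array is **uniform** if all its entries are equal. A **switch** is a point between two consecutive moves with different indices.

**Lemma 4.** *Consider a valid sequence of moves.*

*(a) When the users agree, the coupler is uniform. When they disagree and the last move had index $k$, the entry $z_k$ holds the minor symbol and all other entries hold the major symbol. Switches occur only when the users agree.*

*(b) Interleave the two users' moves differently, keeping all moves before each switch ahead of all moves after it. Then the projection on every $z_h$ is unchanged.*

*Proof.* Part (a) follows by induction, since in a state of disagreement only moves with index $k$ are applicable. For (b), between consecutive switches the two users mention disjoint entries. ∎

### 4.2 Lanes

A **node** is a pair $(t,\lambda)$ of a level $t\in\mathbb Z$ and a **lane** $\lambda\in\{0,\dots,14\}$. We rank the nodes in two ways:
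$$\rho(t,\lambda)=15t+\lambda,\qquad \rho'(t,\lambda)=15(t+\lambda)-\lambda.$$
Both maps are bijections onto $\mathbb Z$, and they differ by at most $B=182$.

Write $(t,\lambda)\preceq(t',\lambda')$ when neither rank of the first node exceeds the corresponding rank of the second. This is equivalent to
$$t\le t'\quad\text{and}\quad t+\lambda\le t'+\lambda'. \tag{1}$$
Thus along a chain the lane drops by at most one per level.

The **label** of $(t,\lambda)$ is $(t\bmod M,\lambda)$, where $M=14B$. It determines $t\bmod 7$. It also determines both ranks modulo $15M$, and hence modulo $2B$.

### 4.3 The frame

Each side has a **leader** and a **follower**, and both begin at $(0,0)$. The leader visits the nodes in the order $\rho$, and the follower visits them in the order $\rho'$.

The leader of side $\sigma$ passes through the rounds of a walk of $H_\sigma$, which it chooses as it goes. We call these rounds *ordinary*. It then passes through one **final round**, whose levels have seven new signals $f_1,\dots,f_7$.

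The following nodes are **open**.

| Level | Open lanes on side 1 | Open lanes on side 2 |
|---|---|---|
| Ordinary, signal in the round's letter | 0 and 14 | 0 and 14 |
| Ordinary, signal not in the letter | 14 | 14 |
| $f_1$ | none | 14 |
| $f_2$ | 14 | none |
| $f_3$ | 0 | 0 |
| $f_4,\dots,f_7$ | none | none |

At each node the leader passes through five **slots** $0,\dots,4$. Slots 0, 1 and 2 are **early**, and slot 4 is **late**. Slot 3 is **plain** if the node is open, and early otherwise.

**Variables.** The frame has a *status* variable with the values *free* and *busy*. It has a *signal coupler*, whose major and minor users are leaders 1 and 2. Each leader holds the signal of its level. In addition, each side has:

- a leader variable, which stores the label, the slot, and the current vertex of $H_\sigma$ or the value *final*;
- a follower variable, which stores the label;
- a *label coupler*, whose major user is the leader and whose minor user is the follower, each holding its label;
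- Boolean *buffer* variables $y_0,\dots,y_{2B-1}$, indexed modulo $2B$;
- two Boolean *guard arrays* $e_1,\dots,e_K$ and $\ell_1,\dots,\ell_K$;
- a *gate* variable with the values *free* and *locked*.

In the **rest state**, the status is free, the gates are locked, and all guards are 0. The leader and follower variables have an extra value *off*. The couplers uniformly hold $\mathsf{before}$ or the label of $(0,0)$, as appropriate. In each buffer exactly $y_0,\dots,y_{B-1}$ are 1. The rest state is both the initial state and the only goal state.

**Actions.** There are five kinds of actions.

1) A **leader step** with index $k$ advances a leader by one slot, with the following conditions and effects.

- For every $h\ne k$, it requires $e_h=1$. It sets $e_h=0$ unless the new slot is early.
- For every $h\ne k$, it requires $\ell_h=1$ if the old slot is late. Otherwise it changes $\ell_h$ from 0 to 1.
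- If it leaves the node of $\rho$-rank $i$, it changes $y_{i+B}$ from 0 to 1 and moves on the label coupler with index $k$.
- If it enters a new level, it moves on the signal coupler with index $k$.
- If it enters a new round, it changes the gate from free to locked.
- If it leaves the first slot of a round, it changes the gate from locked to free.

2) A **follower step** with index $k$ advances a follower from $\rho'$-rank $j$ to $j+1$. It changes $y_j$ from 1 to 0 and moves on the label coupler with index $k$.

3) A **raise** changes one $e_h$ from 0 to 1. A **drop** changes one $\ell_h$ from 1 to 0. These actions mention nothing else.

4) A **start** with index $k$ requires the complete rest state and makes the status busy. It places the leaders and followers at $(0,0)$, with each leader in slot 0 and at a source vertex. On both sides it sets $e_h=\ell_h=1$ for all $h\ne k$.

5) A **finish** with index $k$ requires a complete frame state and restores the rest state. There is one finish for each state with the following properties.

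- The status is busy, the gates are free, and the couplers are uniform.
- Both leaders are in the last slot of the final round, and each follower has its leader's label.
- On both sides $e_k=\ell_k=0$, and all other guards are 1.

Effects list only the variables that change. The frame is simple. Indeed, only starts, finishes and leader steps require a variable without changing it, and leader steps do so only for guards. Returning a guard to its value involves a start, a finish or a leader step of that side, and all of these change the leader variable. Every action on any other variable changes a leader or follower variable, and starts and finishes change all four of those.

A raise in the rest state can never be undone. So every plan is a sequence of **sessions**, each running from a start to a finish.

Suppose that a leader has $\rho$-rank $i$ and its follower has $\rho'$-rank $j$. By induction, the buffer entries equal to 1 are $y_j,\dots,y_{i+B-1}$. So the buffer enforces exactly
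$$|i-j|\le B. \tag{2}$$
The $\rho$-ranks of the two nodes then differ by at most $2B<15M$. Hence the leader and follower have the same label only when they are at the same node.

The **window** of a round of a side is the period in which its leader is in that round and its gate is not locked. It includes every slot of the round except the first.

### 4.4 Barren tile sets

**Definition 7.** A frame state is **calm** if the three couplers and the four guard arrays are uniform. It is **tidy** if each coupler has at most one deviating entry, and each guard array has the form $0^i1^j$ or $1^i0^j$ after at most two entries are deleted.

A coupler has $O(K)$ tidy values, and a guard array has $O(K^3)$. So there is a number $c$, polynomial in $|\mathcal T|$ and independent of $K$, such that at most $c$ states are calm and at most $cK^{15}$ are tidy.

**Lemma 5.** *If $\mathcal T$ is barren, every session has a reordering that visits only tidy states and visits a calm state in every window.*

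*Proof.* We keep the start first and the finish last. We also keep the order of the steps of each leader and each follower. By Lemma 1, it suffices to meet three further requirements.

- (i) Each raise or drop stays between the same two neighbors in the projection on its variable.
- (ii) Inequality (2) holds throughout. Each buffer entry is then set and cleared alternately, as before.
- (iii) The switches of all three couplers are respected, as in Lemma 4(b).

*Step 1: the guards of one side.* Number the start, the leader steps and the finish $0,\dots,J$, and let their indices be $k_0,\dots,k_J$. **Position** $j$ is the slot occupied between actions $j$ and $j+1$. Call the side **steady** if all these indices are equal.

Put each raise in the earliest position allowed by (i), and each drop in the latest. Within a position, perform the raises in increasing order of $h$, and likewise the drops. At position $j$, the entries with $h\notin\{k_j,k_{j+1}\}$ of each guard array begin with a common value and end with a common value. So the guard arrays always have the tidy form.

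At position $j$ we have the following four properties.

- **G1)** If $k_{j+1},\dots,k_J$ are not all equal, then $e$ is all 1 after the raises. Indeed, the next numbered action mentioning $e_h$ requires the value 1, and any raise it needs has been done.
- **G2)** If $k_j=\dots=k_J=k$ and the position is not early, then $e$ is all 0 before the raises. Action $j$ clears the entries $h\ne k$. The finish requires $e_k=0$, and no action before it can still clear $e_k$.
- **G3)** If $k_0,\dots,k_j$ are not all equal, then $\ell$ is all 1 before the drops. The previous numbered action mentioning $\ell_h$ left it at 1, and the following drop, if any, has been postponed.
- **G4)** If $k_0=\dots=k_{j+1}=k$ and the position is not late, then $\ell$ is all 0 after the drops. Action $j+1$ requires this for $h\ne k$, and $\ell_k$ has been 0 since the start.

Raises and drops can be interleaved freely. So if one of G1, G2 and one of G3, G4 apply, we can make both arrays uniform at the same moment. Call a node **usable** if this holds in one of its slots $1,\dots,4$.

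On a steady side every open node is usable, by G2 and G4 in its plain slot.

On an unsteady side *every* node is usable. To see this, let $j_1\le j_2$ be the first and last $j$ with $k_j\ne k_{j+1}$. Let slots 1, 2 and 4 of the node be the positions $j$, $j+1$ and $j+3$. If $j_2>j+1$, choose one of $j,j+1$ that differs from $j_1$. There G1 applies, and so does G3 or G4. If $j_2\le j+1$, then G2 and G3 apply at position $j+3$.

*Step 2: the leader and follower of one side.* Each switch of the label coupler occurs while both are at the same node. Call these nodes, and the first and last node of the leader, **pinned**. They form a chain under $\preceq$.

Let $C$ be any chain between the first and last node that contains the pinned nodes. The leader and follower can go from one node of $C$ to the next within (2). If both still have to move, at least one may do so. If only one has to move, it may do so because the target satisfies (2). At each node of $C$, let the follower wait while the leader passes through slots $1,\dots,4$. This schedule respects all switches.

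At a usable node of $C$ we obtain a **stop**. This is a moment inside a window at which the side's label coupler and guard arrays are uniform.

A steady side has no switches. Indeed, between two successive meetings at distinct nodes the index is constant and the leader moves, so that index is the leader's.

On an unsteady side, we can extend the pinned chain to meet every level. If $(t,\lambda)\preceq(t',\lambda')$ and $t'\ge t+2$, then by (1) the node $(t+1,\max(\lambda-1,0))$ lies between them.

We therefore have the following options.

- A steady side can stop at all its open nodes in lane 0. Alternatively, it can stop at all its open nodes in lane 14.
- An unsteady side can stop in every level.

*Step 3: the two sides.* Between the start and the finish, the sides share only the signal coupler. Its switches determine a nondecreasing sequence of **pinned pairs** of levels with equal signals.

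Take any nondecreasing sequence of pairs of levels with equal signals that contains the pinned pairs. Advance the two sides from pair to pair. In each level of the sequence, a side waits at its stop if it has one, and at a fixed moment otherwise. This respects all switches. A pair at which both sides stop gives a calm state in the windows of both rounds. It remains to choose the sequence.

If both sides are steady, they both use the index of the start, so there are no pinned pairs. Let both use lane 0. Take an alignment of their walks, which exists by Lemma 3, followed by the pair with signal $f_3$.

Suppose that side 1 is unsteady. If side 2 is steady, let it use lane 14. In either case both sides stop at all ordinary levels and at $f_1$.

Begin with the pinned pairs of ordinary levels, together with $(0,0)$ and the pair of last ordinary levels. Between consecutive pairs, insert new pairs by repeatedly adding 7 to one coordinate, as long as this is possible without passing the next pair. Now neither coordinate jumps by more than 7, so every ordinary round is met. Finally, append the seven pairs with signals $f_1,\dots,f_7$. These include all remaining pinned pairs, and the first serves both final rounds.

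If side 2 is unsteady, the argument is symmetric, with $f_2$ in place of $f_1$. In all cases the couplers have the tidy form by Lemma 4(a). ∎

### 4.5 Other tile sets

Given a frame state, list the following arrays in a fixed order: the three couplers, the array $e$ of each side whose leader is in an early slot, and the array $\ell$ of each side whose leader is in a late slot.

Let $D_k$ be the set of states in which some listed array is not uniform, and the first such array becomes uniform when entry $k$ is deleted. Since $K\ge3$, the sets $D_1,\dots,D_K$ are disjoint. Membership in them does not depend on the gates.

**Lemma 6.** *If $\mathcal T$ is not barren, then for each $k$ there is a session $p_k$ such that every reordering of $p_k$ stays in $D_k$ throughout some window.*

*Proof.* By Lemma 3, some walks $u$ and $v$ have no alignment. Let $p_k$ follow these walks and use only the index $k$. Advance the followers within (2), and perform raises and drops only when they are required. This is a valid session, and it never changes $e_k$ or $\ell_k$.

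Consider a reordering of $p_k$. In an early slot, $e_h=1$ for all $h\ne k$, because the action that entered the slot left these values. In a late slot, $\ell_h=1$ for all $h\ne k$, because the action that leaves the slot requires these values and nothing in between can restore them. Also $e_k=\ell_k=0$ throughout.

Call a moment between the start and the finish **good** if its state is outside $D_k$. By these observations and Lemma 4(a), at a good moment all couplers are uniform and both leaders are in plain slots. Thus both leaders are at open nodes, their signals agree, and each follower is at its leader's node.

Suppose that every window contains a good moment. On either side, let $(t,\lambda)\preceq(t',\lambda')$ be the nodes of two successive good moments. They lie in the same round or in adjacent rounds, so $t'-t\le13$. If $\lambda=14$, then (1) gives $\lambda'\ge1$. Since the node is open, $\lambda'=14$. So lane 14 can never be left.

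Now take a good moment in a final round. The only final signal with an open node on both sides is $f_3$, and both of these nodes are in lane 0. Hence both sides are in lane 0 at all earlier good moments. The good moments with ordinary signals then form an alignment of $u$ and $v$, a contradiction. ∎

## 5. Limits of POR Algorithms

We now nest frames. Each layer multiplies the optimum by about a constant when $\mathcal T$ is barren, and by at least $K$ otherwise.

### 5.1 Nested frames

**Definition 8.** The task $\Pi_0$ has one status variable, with a start action from free to busy and a finish action back. Its rest state is *free*.

For $d\ge1$, the task $\Pi_d$ consists of a frame and two disjoint copies of $\Pi_{d-1}$. The gate of side $\sigma$ is identified with the status variable of copy $\sigma$, so it takes the values free, busy and locked. In the rest state of $\Pi_d$, the frame is at rest, and the copies are at rest except that their status is locked.

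In each $\Pi_d$, the rest state is the initial state and the only goal state.

These tasks are simple. The only action that requires a gate without changing it is the start, which requires the value locked. Only a leader step can change that value.

By induction, the plans of $\Pi_d$ have the following structure. The frame actions form a plan of the frame, and the actions of each copy form a plan of $\Pi_{d-1}$. The gate is busy during each session of a copy, so that session lies within one window. Conversely, any plan of copy $\sigma$ can be inserted into any window of side $\sigma$.

A reordering moves no action out of its session, and no action of a copy out of its window. This follows from Lemma 1 and induction. Starts and finishes mention every frame variable, including the gates, and the actions that bound a window mention its gate.

**Lemma 7.** *If $\mathcal T$ is barren, then $\mathrm{opt}(\Pi_d)\le(3c)^dK^{15}$. Otherwise $\mathrm{opt}(\Pi_d)\ge K^d$.*

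*Proof.* Both bounds hold for $d=0$, since $\mathrm{opt}(\Pi_0)=2$.

Suppose that $\mathcal T$ is barren, and let $S_{d-1}$ be a cover of $\Pi_{d-1}$. Let $S_d$ consist of:

- the tidy frame states, with both copies at rest apart from the gates;
- the calm frame states, with one copy put into a state of $S_{d-1}$ and the other at rest apart from its gate.

Given a plan of $\Pi_d$, reorder its frame sessions by Lemma 5. For each window, take the plan that the copy executed there and reorder it within $S_{d-1}$. Execute it without interruption at a calm moment of that window. All projections are preserved, so $S_d$ is a cover. Moreover,
$$|S_d|\le cK^{15}+2c\,|S_{d-1}|,$$
which gives the upper bound by induction.

Now suppose that $\mathcal T$ is not barren, and let $m=\mathrm{opt}(\Pi_{d-1})$. For every set $R$ of fewer than $m$ states of $\Pi_{d-1}$, choose a plan $w_R$ that has no reordering within $R$. Let $w$ be the concatenation of these finitely many plans. A reordering of $w$ contains a reordering of every $w_R$ as a segment. It therefore visits at least $m$ states.

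Insert $|p_k|+1$ repetitions of $w$ into every window of $p_k$, and consider any reordering of the resulting plan. Its frame actions form a reordering of $p_k$. By Lemma 6, the frame stays in $D_k$ throughout some window. During that window the copy executes a reordering of $w$, so at least $m$ states are visited.

Every cover thus contains at least $m$ states whose frame part lies in $D_k$. The sets $D_k$ are disjoint, so $\mathrm{opt}(\Pi_d)\ge Km$. ∎

To obtain a goal that differs from the initial state, add an action that changes the top-level status from free to a new value *done*. Let the goal be the rest state with this status. We call the resulting simple task $\Pi(\mathcal T,K,d)$. Its plans are those of $\Pi_d$ followed by the new action, so its optimum is $\mathrm{opt}(\Pi_d)+1$. It contains $2^d-1$ frames, each of size polynomial in $K$ and $|\mathcal T|$.

### 5.2 No polynomial approximation

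**Theorem 2.** *For every POR algorithm $A$, there is a sequence of simple SAS+ tasks of sizes $N\to\infty$ with the following properties.*

*(a) Each task has a cover with $N^{O(1)}$ states, which can be constructed in time $N^{O(1)}$.*

*(b) On each task, $A$ outputs $N^{\Omega(\log N)}$ states.*

*The implied constants depend on $A$.*

*Proof.* Let $W$ be the set of tile sets $\mathcal T$ such that, for some $d\ge2$, algorithm $A$ outputs fewer than $2^{d^2}$ states on $\Pi(\mathcal T,2^d,d)$. The set $W$ is recursively enumerable. By Lemma 7, all its members are barren. The barren sets are not recursively enumerable, so some barren $\mathcal T$ lies outside $W$.

Fix this $\mathcal T$, and take the tasks $\Pi(\mathcal T,2^d,d)$ for $d\ge2$. Their size is $N=2^{\Theta(d)}$. The proof of Lemma 7 explicitly lists a cover with at most
$$(3c)^d\,2^{15d}+1=N^{O(1)}$$
states. Since $\mathcal T\notin W$, algorithm $A$ outputs at least $2^{d^2}=N^{\Omega(\log N)}$ states. ∎

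**Corollary 1.** *No POR algorithm has its output size bounded by a polynomial in the task size and $\mathrm{opt}$. For every POR algorithm, there is another that never keeps more states and keeps superpolynomially fewer on an infinite sequence of tasks.*

*Proof.* The first claim is immediate. For the second, recognize the tasks of Theorem 2 and output the smaller of the two covers on them. On all other tasks, run the given algorithm. ∎

### 5.3 One family for all algorithms

The hard tasks need not depend on the algorithm. The next proof combines Lemma 7 with the incompressibility argument of Chaitin [1974].

**Theorem 3.** *There is a family of simple SAS+ tasks $\Pi_x$, indexed by the binary strings $x$ of length $d\ge2$, with the following properties. Here $N$ is the size of $\Pi_x$, and the implied constants are absolute.*

*(a) The task $\Pi_x$ can be constructed in time $N^{O(1)}$.*

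*(b) For all but a fraction at most $2^{1-d/2}$ of the strings of length $d$, we have $\mathrm{opt}(\Pi_x)\le N^{O(1)}$.*

*(c) Every POR algorithm outputs $N^{\Omega(\log N/\log\log N)}$ states on all but finitely many $\Pi_x$.*

*Proof.* Fix an optimal universal machine. Call $x$ *compressible* if it is the output of a program shorter than $d/2$. Apply the Fact to a machine that searches for such a program. This gives a tile set $\mathcal T_x$ of size $d^{O(1)}$ that is barren exactly when $x$ is not compressible.

Let $\Pi_x=\Pi(\mathcal T_x,d^d,d)$. Then $N=2^{\Theta(d\log d)}$, and (a) holds. Fewer than $2^{d/2+1}$ strings of length $d$ are compressible. For the others, Lemma 7 with $c=d^{O(1)}$ gives (b).

Given a POR algorithm, let $X$ be the set of strings on whose tasks it outputs fewer than $d^{d^2}$ states. This set is decidable, and by Lemma 7 it contains no compressible string. If $X$ were infinite, its first member of length at least $j$ would have a program of length $O(\log j)$. This is impossible for large $j$. So $X$ is finite, and (c) follows because $d=\Theta(\log N/\log\log N)$. ∎

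Any decidable sufficient condition for trace preservation yields a POR algorithm. The algorithm tries all subgraphs and returns the smallest reachable state set that the condition accepts, or the full state set if there is none. Conditions A1 and A2 of Xu et al. are decidable on a finite state space. Hence Theorem 3 also applies to the best possible choice of stubborn sets.

### 5.4 An upper bound on the gap

The gap cannot be more than exponential.

**Proposition 1.** *If a solvable task $\Pi$ satisfies S1, then at most $2^{\mathrm{opt}(\Pi)-1}$ states lie on plans.*

*Proof.* Represent a state by the 0/1 vector of its variable-value pairs. By S1, each action adds a fixed vector. Let $S$ be a smallest cover. An action of a plan also occurs in a reordering within $S$, so its vector is a difference of two members of $S$. The initial state is in $S$ as well. Thus every state on a plan lies in the affine hull of $S$. A point of this hull is determined by at most $|S|-1$ fixed coordinates, so the hull contains at most $2^{|S|-1}$ vectors with entries 0 and 1. ∎

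## 6. Related Work

### 6.1 Optimal partial order reduction

Herbreteau et al. [2025] prove that efficient, polynomially near-optimal stateful POR is impossible unless P = NP, already for acyclic programs. Theorem 2 removes both the complexity assumption and the time bound. In return it needs cycles, and it concerns the runs that reach a goal. Cycles are unavoidable here, because the optimum is computable when there are finitely many plans.

Valmari and Hansen [2011] study the optimality of stubborn sets relative to the information used to construct them. For stateless search, Abdulla et al. [2017] explore exactly one execution per trace. Neither notion minimizes the number of states over all trace-preserving reductions.

### 6.2 Undecidability in trace theory

Universality is undecidable for nondeterministic two-tape automata [Fischer and Rosenberg 1968] and for rational trace languages [Aalbersberg and Hoogeboom 1989]. Section 3 borrows from this tradition the idea of guessing a discrepancy. Farzan and Vandikas [2019] deduce that it is undecidable whether a given regular language contains a reduction of a program. Enea et al. [2026] study the complexity of checking certain syntactic reductions.

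In the earlier undecidability results, the automaton has memory of its own. In Theorem 1 it is a subgraph of the state space. Moreover, those results concern a given candidate, whereas Theorem 2 rests on a lower bound for all covers of a task. The frame and its nesting supply that bound.

### 6.3 Other preservation properties in planning

Xu et al. [2011] call a reduction *action-preserving* if it keeps some permutation of every solution from every non-goal state. This property is decidable, because Parikh images of regular languages are effectively semilinear [Parikh 1966]. Our results concern the exchanges by which they establish the property, and $\mathrm{opt}$ is measured from the initial state.

Methods that need to keep only one optimal plan, such as generalized strong stubborn sets [Wehrle and Helmert 2014], are not POR algorithms in the sense of Definition 2.

## 7. Conclusions and Future Work

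We studied reductions that keep every plan from the initial state up to exchanges of commuting actions. For finite SAS+ tasks with cycles, no effective condition characterizes these reductions, no algorithm for them is the strongest, and no algorithm comes within a polynomial of the smallest one. Every decidable sufficient condition misses some reductions that are superpolynomially smaller than all those it accepts.

The exact size of the gap remains open. For simple tasks, the lower bound of Theorem 2 is quasi-polynomial, while the upper bound of Proposition 1 is exponential. It would also be useful to identify structural classes of cyclic tasks on which a polynomial approximation is computable.
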